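\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\betaKS}{\beta_{\mathsf{KS}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arctanh}{arctanh}

\title{Zeros and Algorithms for the Antiferromagnetic Ising Model:\\ A Short Proof up to Kesten--Stigum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that, with high probability, the partition function of the antiferromagnetic Ising model on a random $d$-regular graph has no zeros in a constant-width strip around any interval $[0,\beta]$ with $\beta$ below the Kesten--Stigum threshold. It can therefore be approximated in deterministic polynomial time. These results are due to Bencs--Huang--Lee--Liu--Regts and, independently, Chen--Wang--Zhang, and both of their proofs rest on a truncated second moment. We show that no truncation is needed. Wick's formula and the two-point hypercontractive inequality bound the full second moment, for every number of vertices and on an explicit complex domain. A compactness argument then excludes zeros from that domain.

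\paragraph{AI Disclosure} The argument and the text of this paper were produced by an AI system. The ideas taken from earlier work are credited in Section~\ref{subsec:prior}.
\end{abstract}

\section{Introduction}
The \emph{Ising model} on a graph $G=(V,E)$ weights each $\sigma\in\{\pm1\}^V$ according to the number $\mathcal{H}_G(\sigma)$ of edges whose endpoints receive different signs. Its \emph{partition function} at inverse temperature $\beta$ is
\[
  Z_G(\beta):=\sum_{\sigma\in\{\pm1\}^V}e^{\beta\mathcal{H}_G(\sigma)},
\]
and $\beta\ge0$ is the \emph{antiferromagnetic} case. When $G$ is a uniformly random $d$-regular graph, the model has a phase transition at the \emph{Kesten--Stigum threshold}
\[
  \betaKS(d):=2\arctanh\frac{1}{\sqrt{d-1}},
\]
where replica symmetry breaks \cite{CLMS22}. Bencs, Huang, Lee, Liu and Regts \cite{BHLLR26} and Chen, Wang and Zhang \cite{CWZ26} recently proved that below this threshold the complex zeros of $Z_G$ stay away from the real axis, and deduced an efficient algorithm for approximating $Z_G$. Both proofs are long. The purpose of this paper is to give one that takes about three pages and uses only textbook tools.

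\subsection{Main Results}
Throughout, $d\ge3$ is fixed, and $n\to\infty$ with $dn$ even. We reprove both main theorems of \cite{BHLLR26}.

\begin{theorem}[Algorithms]\label{thm:alg}
Let $d\ge3$ and $0<\delta<1$. There are a constant $C=C(d,\delta)$ and a deterministic algorithm with the following properties. Given a $d$-regular graph $G$ on $n$ vertices, $\beta\in[0,(1-\delta)\betaKS(d)]$ and $0<\varepsilon\le1$, it outputs a number $\widehat Z$ in time $(n/\varepsilon)^C$. With probability $1-o_n(1)$ over a uniformly random $G$, for all such $\beta$ and $\varepsilon$,
\[
  e^{-\varepsilon}Z_G(\beta)\le\widehat Z\le e^{\varepsilon}Z_G(\beta).
\]
\end{theorem}

\begin{theorem}[Zeros]\label{thm:zeros}
Let $d\ge3$ and $0<\delta<1$. There is $\eta=\eta(d,\delta)>0$ such that, with probability $1-o_n(1)$ over a uniformly random $d$-regular graph $G$ on $n$ vertices, $Z_G$ does not vanish on
\[
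  \bigl\{\beta\in\C:\dist\bigl(\beta,[0,(1-\delta)\betaKS(d)]\bigr)<\eta\bigr\}.
\]
\end{theorem}

The proof gives an explicit zero-free region, stated in Theorem~\ref{thm:region}.

\begin{remark}[The untruncated second moment]
The overview in \cite[Section~2.1]{BHLLR26} motivates truncation by stating that $\E[Z_G^2]/\E[Z_G]^2$ grows exponentially when $\betaKS(d+1)<\beta<\betaKS(d)$. The calculation cited there \cite[Section~2.1]{CLMS22} concerns an upper bound, obtained by comparison with Erd\H{o}s--R\'enyi graphs. The ratio itself is bounded for every $0\le\beta<\betaKS(d)$, by Theorem~\ref{thm:moment} below and the first moment estimate \cite[Lemma~2.1]{CLMS22}. This does not affect the validity of the theorems in \cite{BHLLR26}, but it is the reason a short proof exists.
\end{remark}

\begin{remark}[Other models]
The results of \cite{CWZ26} also cover the hardcore and antiferromagnetic Potts models. Our moment bound is specific to the Ising model without external field, and we make no claim about those extensions.
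\end{remark}

\subsection{Prior Work}\label{subsec:prior}

\paragraph{Counting and Sampling} On arbitrary graphs of maximum degree $d$, approximating $Z_G(\beta)$ is tractable below the uniqueness threshold $\log\frac{d}{d-2}$ \cite{SST14} and hard above it \cite{SS14}. On random regular graphs, Galanis, \v{S}tefankovi\v{c} and Zhang \cite{GSZ26} have now given a sampler for all $0\le\beta<\betaKS(d)$. Their partition function estimates are for real parameters, and also use a planted model and a restricted second moment. The passage from zero-freeness to deterministic counting is due to Barvinok \cite{Bar16} and Patel and Regts \cite{PR17}.

\paragraph{Earlier Proofs of Zero-Freeness} The proof in \cite{BHLLR26} counts zeros with Jensen's formula. This calls for a second moment equal to $1+o_n(1)$, which is obtained from saddle point asymptotics, a reweighting by short cycles, and a truncation. The proof in \cite{CWZ26} replaces Jensen's formula and the reweighting by tightness of random analytic functions, but keeps the truncation. In both papers the truncation is justified by an exponential overlap bound in a planted model, which in turn comes from non-reconstruction on trees or from a variational description of replica symmetry. We use no truncation, planted model or saddle point analysis.

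\paragraph{Tightness} Our compactness step is a version of the tightness argument of \cite{CWZ26}, and we do not claim its idea. The method appears in work of Bordenave, Chafa\"i and Garc\'ia-Zelada on random matrices \cite{BCG22}, and with Poisson cycle counts in work of Coste, Lambert and Zhu \cite{CLZ22}. The product over cycles that arises in the limit was found for real $\beta$ by Fabian and Loick \cite{FL21}.

\paragraph{Gaussian Integrals and Norms} Writing moments of $Z_G$ as finite-dimensional Gaussian integrals is an old device in physics; see Bachas, de Calan and Petropoulos \cite{BCP94}. For $d=3$, they report from the saddle point equations that the second moment stops factorizing at $e^{-\beta}\simeq0.172$, which agrees with $e^{-\betaKS(3)}=3-2\sqrt2$. Galanis, \v{S}tefankovi\v{c}, Vigoda and Yang \cite{GSV15,GSVY16} use induced matrix norms to find the exponential growth rates of moments, for real weights on bipartite graphs and for ferromagnets. What we add is the pointwise bound of Lemma~\ref{lem:pointwise} on the complex Gaussian integrand, and the resulting Theorem~\ref{thm:moment}.

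\section{Technical Overview}

\subsection{Zeros and Even Subgraphs}
Let $G$ be a $d$-regular multigraph with $n$ vertices and $m:=dn/2$ edges. For $|\im\beta|<\pi$, put $x(\beta):=-\tanh(\beta/2)$. An edge $uv$ contributes the factor $\frac{1+e^\beta}{2}(1+x(\beta)\sigma_u\sigma_v)$ to the weight of $\sigma$, so
\begin{equation}\label{eq:ZP}
  Z_G(\beta)=2^n\Bigl(\frac{1+e^\beta}{2}\Bigr)^mP_G(x(\beta)),
\end{equation}
where
\begin{equation}\label{eq:P}
  P_G(x):=2^{-n}\sum_{\sigma\in\{\pm1\}^V}\prod_{uv\in E}(1+x\sigma_u\sigma_v)=\sum_{S\subseteq E\text{ even}}x^{|S|}.
\end{equation}
Here $S$ is \emph{even} if every vertex has even degree in it, and the last equality follows by expanding the product. Define
\[
  q(x):=\max\Bigl\{(d-1)|x|^2,\ 2^{-2/d}\bigl(d|x|+(d-2)\re x\bigr)\Bigr\},
  \qquad \Omega:=\{x\in\C:q(x)<1\}.
\]
The set $\Omega$ is open and convex: it is the intersection of a disk with the interior of an ellipse. Moreover,
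\begin{equation}\label{eq:interval}
  x\bigl([0,\betaKS(d))\bigr)=\bigl(-1/\sqrt{d-1},\,0\bigr]\subseteq\Omega.
\end{equation}
Indeed, for $x\le0$ the second entry of the maximum is $2^{1-2/d}|x|$, and $2^{1-2/d}<\sqrt{d-1}$. The latter reads $2^{1/3}<\sqrt2$ for $d=3$ and $\sqrt2<\sqrt3$ for $d=4$, and follows from $2\le\sqrt{d-1}$ for $d\ge5$.

\begin{theorem}[Explicit region]\label{thm:region}
Let $K\subset\Omega$ be compact. With probability $1-o_n(1)$ over a uniformly random $d$-regular graph $G$ on $n$ vertices, $P_G$ has no zeros in $K$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}, assuming Theorem~\ref{thm:region}]
By \eqref{eq:interval}, the open set $\{\beta:|\im\beta|<\pi,\ x(\beta)\in\Omega\}$ contains $[0,(1-\delta)\betaKS(d)]$. It therefore contains the closed $\eta$-neighborhood of this interval for some $\eta=\eta(d,\delta)>0$. Let $K$ be the image of that neighborhood under $x(\cdot)$, and use \eqref{eq:ZP}.
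\end{proof}

The proof of Theorem~\ref{thm:region} has two steps.

\paragraph{Compactness} The low-order coefficients of $P_G$ agree with those of $\prod_k(1+x^k)^{C_k}$, where $C_k$ is the number of $k$-cycles. For typical cycle counts, any analytic continuation of this product to $\Omega$ is zero-free. By Montel's theorem, it is then enough to bound $|P_G|$ from above, by any constant independent of $n$. This is carried out in Section~\ref{sec:reduction}.

\paragraph{Hypercontractivity} The average over $G$ is a sum over perfect matchings, and Wick's formula turns such a sum into a Gaussian integral. For $\E|P_G(x)|^2$, the integrand is the $n$th power of the $d$th moment of a function of two random signs. Hypercontractivity compares this $d$th moment with a quadratic form, at the price of a factor $d-1$. That factor produces the Kesten--Stigum condition $(d-1)|x|^2<1$. This is carried out in Section~\ref{sec:moment}.

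\subsection{Preliminaries}

\paragraph{The Configuration Model} Attach $d$ half-edges to each of $n$ vertices, and join them by one of the $(2m-1)!!$ perfect matchings, chosen uniformly. We write $\mathbb{G}(n,d)$ for the law of the resulting multigraph. Conditioned on being simple, it is a uniformly random $d$-regular graph.

\paragraph{Cycles} Let $C_k(G)$ be the number of $k$-cycles of $G$, where a loop is a $1$-cycle and a pair of parallel edges is a $2$-cycle. Set $\lambda_k:=(d-1)^k/(2k)$.

\begin{fact}[\cite{Bol80}; see also {\cite[Theorem~9.5]{JLR00}}]\label{fact:poisson}
For fixed $L$ and $G\sim\mathbb{G}(n,d)$, the counts $C_1(G),\dots,C_L(G)$ converge jointly in law to independent Poisson variables with means $\lambda_1,\dots,\lambda_L$. In particular, $\Pr[G\text{ is simple}]\to e^{-\lambda_1-\lambda_2}>0$.
\end{fact}

\paragraph{Gaussians and Random Signs} We use the following two classical statements.

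\begin{fact}[Wick's formula; see {\cite[Theorem~1.28]{Jan97}}]\label{fact:wick}
If $X_1,\dots,X_{2m}$ are complex linear combinations of independent standard real Gaussians, then
\[
  \E[X_1\cdots X_{2m}]=\sum_M\prod_{\{i,j\}\in M}\E[X_iX_j],
\]
where $M$ ranges over the perfect matchings of $\{1,\dots,2m\}$.
\end{fact}

No complex conjugates appear here. The complex case follows from the real one because both sides are multilinear.

\begin{lemma}[Two-point inequality \cite{Bon70}]\label{lem:twopoint}
If $u,v\in\R$ and $s$ is a uniformly random sign, then
\[
  \bigl(\E|u+sv|^d\bigr)^{2/d}\le u^2+(d-1)v^2.
\]
\end{lemma}

The proof is a few lines of calculus, and is included in Appendix~\ref{app:technical}.

\subsection{Proof of Theorem~\ref{thm:alg}}
This deduction from Theorem~\ref{thm:region} is the standard one. As usual, arithmetic operations and elementary functions of real numbers have unit cost. The following lemma is an instance of the method of \cite{PR17}, and is also proved in Appendix~\ref{app:technical}.

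\begin{lemma}\label{lem:coeff}
For a $d$-regular graph $G$ on $n$ vertices, the Taylor coefficients of $\log P_G$ at $0$ up to order $T$ can be computed in time $n^{O(1)}d^{O(T)}$.
\end{lemma}

By \eqref{eq:interval}, there is $\rho=\rho(d,\delta)\in(0,1)$ such that the closed $3\rho$-neighborhood $K$ of $x([0,(1-\delta)\betaKS(d)])$ lies in $\Omega$. By \cite[Lemma~2.2.3]{Bar16}, there are $R>1$ and a real polynomial $\phi$, depending only on $\rho$, such that $\phi(0)=0$, $\phi(1)=1$, and
\[
  -\rho\le\re\phi(z)\le1+2\rho,\qquad|\im\phi(z)|\le2\rho\qquad\text{whenever }|z|\le R.
\]
Since $|x(\beta)|<1$, we have $x(\beta)\phi(z)\in K$ for all $|z|\le R$ and all $\beta\in[0,(1-\delta)\betaKS(d)]$.

Suppose that $P_G$ has no zeros in $K$, an event of probability $1-o_n(1)$. The real polynomial $p(z):=P_G(x(\beta)\phi(z))$ has $p(0)=1$ and at most $m\deg\phi$ roots $z_i$, all with $|z_i|>R$. Hence
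\[
  \log P_G(x(\beta))=\log p(1)=\sum_{k\ge1}b_k,\qquad
  b_k:=-\frac1k\sum_iz_i^{-k},\qquad|b_k|\le m\deg\phi\cdot R^{-k}.
\]
For a suitable $T=O_{d,\delta}(\log(n/\varepsilon))$, the sum $b_1+\dots+b_T$ is thus within $\varepsilon$ of $\log P_G(x(\beta))$. The $b_k$ are the Taylor coefficients of $\log p$. As $\phi(0)=0$, the first $T$ of them are found by substituting $x(\beta)\phi(z)$ into the Taylor polynomial from Lemma~\ref{lem:coeff}. The algorithm outputs $\widehat Z:=2^n(\frac{1+e^\beta}{2})^me^{b_1+\dots+b_T}$, which has the required accuracy by \eqref{eq:ZP}. It takes time $(n/\varepsilon)^{O_{d,\delta}(1)}$ on every input. \qed

\section{Reduction from Zero-Freeness to a Moment Bound}\label{sec:reduction}
We state two inputs and then derive Theorem~\ref{thm:region} from them.

\subsection{Input 1: the second moment}

\begin{theorem}[Proved in Section~\ref{sec:moment}]\label{thm:moment}
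For every $n$ with $dn$ even, every $x\in\Omega$, and $G\sim\mathbb{G}(n,d)$,
\[
  \E|P_G(x)|^2\le\frac{2}{(1-q(x))^2}.
\]
\end{theorem}

\subsection{Input 2: a deterministic criterion}

\begin{definition}
Let $A>0$ and $L\in\mathbb{N}$. A $d$-regular multigraph $G$ is \emph{$(A,L)$-good} if
\begin{enumerate}[label=(\alph*)]
  \item\label{good:norm} $\int_\Omega(1-q)^2|P_G|^2\le A$, where the integral is with respect to area;
  \item\label{good:disjoint} the cycles of $G$ of length at most $L$ are pairwise vertex-disjoint;
  \item\label{good:count} $|C_k(G)-\lambda_k|\le Ak(d-1)^{k/2}$ for all $k\le L$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:criterion}
For every compact $K\subset\Omega$ and every $A>0$, there is $L$ such that $P_G$ has no zeros in $K$ whenever $G$ is $(A,L)$-good.
\end{lemma}

\begin{proof}
Suppose not. Then for each $L$ there are an $(A,L)$-good $G_L$ and a point $x_L\in K$ with $P_{G_L}(x_L)=0$. The value of $|P_{G_L}|^2$ at the center of a disk is at most its average over the disk, and $1-q$ is positive and continuous on $\Omega$. So by \ref{good:norm}, the polynomials $P_{G_L}$ are uniformly bounded on each compact subset of $\Omega$. By \ref{good:count}, for each $k$ the integers $C_k(G_L)$ are bounded. Montel's theorem and a diagonal argument now give a subsequence along which
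\begin{itemize}
  \item $P_{G_L}$ converges locally uniformly on $\Omega$ to an analytic function $f$;
  \item $x_L$ converges to some $x_*\in K$, so that $f(x_*)=0$;
  \item for each $k$, $C_k(G_L)$ is eventually equal to a constant $c_k$, with $|c_k-\lambda_k|\le Ak(d-1)^{k/2}$.
\end{itemize}

Every even edge set is an edge-disjoint union of cycles. By \ref{good:disjoint}, the even sets of size $j\le L$ in $G_L$ are therefore in bijection with the sets of cycles of total length $j$. In view of \eqref{eq:P}, this says that
\[
  P_{G_L}(x)\equiv\prod_{k\le L}(1+x^k)^{C_k(G_L)}\pmod{x^{L+1}}.
\]
Taylor coefficients pass to locally uniform limits. Hence $f(x)=\prod_{k\ge1}(1+x^k)^{c_k}$ near $0$, where the product converges because $c_k=O((d-1)^k)$.

Now consider the series
\[
  h(x):=\sum_{k\ge1}\Bigl[(c_k-\lambda_k)\log(1+x^k)+\lambda_k\bigl(\log(1+x^k)-x^k\bigr)\Bigr].
\]
If $y:=\sqrt{d-1}\,|x|<1$, its $k$th term is $O(Aky^k+y^{2k})$, with an absolute implied constant. Thus $h$ is analytic on the disk $|x|<1/\sqrt{d-1}$, which contains $\Omega$. Near $0$ we have $\sum_k\lambda_kx^k=-\frac12\log(1-(d-1)x)$, and so
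\[
  \bigl(1-(d-1)x\bigr)f(x)^2=e^{2h(x)}.
\]
Both sides are analytic on the connected set $\Omega$, so the identity holds throughout $\Omega$. At $x=x_*$ the left side vanishes and the right side does not, a contradiction.
\end{proof}

\subsection{Proof of zero-freeness}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Let $G\sim\mathbb{G}(n,d)$. Fix $A>0$ and take $L$ from Lemma~\ref{lem:criterion}; it does not depend on $n$. We bound the probability that each of the three conditions fails.

The area of $\Omega$ is at most $\pi/(d-1)\le\pi/2$. By Theorem~\ref{thm:moment} and Markov's inequality, \ref{good:norm} fails with probability at most $\pi/A$.

If \ref{good:disjoint} fails, the union of two intersecting cycles is a subgraph with $j\le2L$ edges and at most $j-1$ vertices. There are $O_{d,L}(n^{j-1})$ ways to choose the pairs of half-edges forming such a subgraph, and each choice is present with probability $O_{d,L}(n^{-j})$. So \ref{good:disjoint} fails with probability $O_{d,L}(1/n)$.

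By Fact~\ref{fact:poisson} and Chebyshev's inequality for the limiting Poisson variables, \ref{good:count} fails with probability at most
\[
  \sum_{k\le L}\frac{\lambda_k}{A^2k^2(d-1)^k}+o_n(1)=\sum_{k\le L}\frac{1}{2A^2k^3}+o_n(1)\le\frac1{A^2}+o_n(1).
\]

Altogether, $\limsup_n\Pr[P_G\text{ has a zero in }K]\le\pi/A+1/A^2$. Since $A$ was arbitrary, this probability tends to $0$. It still does after conditioning on $G$ being simple, by the last assertion of Fact~\ref{fact:poisson}.
\end{proof}

\section{The second moment at complex parameters}\label{sec:moment}
It remains to prove Theorem~\ref{thm:moment}. Fix $x\in\C$ and a square root $a$ of $x$. For $g=(g_0,g_1,g_2,g_3)\in\R^4$ and $s,t\in\{\pm1\}$, define
\[
  Y(s,t):=g_0+a\,s\,g_1+\bar a\,t\,g_2+|x|\,st\,g_3,
  \qquad F(g):=\frac14\sum_{s,t\in\{\pm1\}}Y(s,t)^d.
\]
We write $\E_g$ for expectation over a standard Gaussian vector $g\in\R^4$.

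\subsection{A Gaussian integral representation}

\begin{lemma}\label{lem:gaussian}
For $G\sim\mathbb{G}(n,d)$, we have $\displaystyle\E|P_G(x)|^2=\frac{\E_g[F(g)^n]}{(2m-1)!!}$.
\end{lemma}

\begin{proof}
The coefficients of $Y$ were chosen so that
\[
  \E_g[Y(s,t)Y(s',t')]=1+xss'+\bar xtt'+|x|^2ss'tt'=(1+xss')(1+\bar xtt').
\]
Fix $\sigma,\tau\in\{\pm1\}^n$, and assign the variable $Y(\sigma_v,\tau_v)$ to each of the $d$ half-edges at $v$. The matchings in Wick's formula for these $2m$ variables are exactly the outcomes of the configuration model. Therefore
\[
  \E_g\prod_vY(\sigma_v,\tau_v)^d=(2m-1)!!\cdot\E\prod_{uv\in E(G)}(1+x\sigma_u\sigma_v)(1+\bar x\tau_u\tau_v).
\]
Now average over $\sigma$ and $\tau$. The product on the left becomes $F(g)^n$. By \eqref{eq:P}, the product on the right becomes $P_G(x)P_G(\bar x)=|P_G(x)|^2$.
\end{proof}

\subsection{Bounding the integrand}

\begin{lemma}\label{lem:pointwise}
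For every $g\in\R^4$, we have $|F(g)|^{2/d}\le g_0^2+q(x)\,(g_1^2+g_2^2+g_3^2)$.
\end{lemma}

\begin{proof}
Fix $g$. Let $s,t$ be independent uniform signs, and let $\|\cdot\|_p$ denote the $L^p$ norm with respect to them. Then $|F(g)|^{2/d}\le\|Y\|_d^2$. The sign $r:=st$ is uniform and independent of $s$. Writing $a=a_1+ia_2$ with $a_1,a_2\in\R$, we have $Y=B_0+sB_1+isB_2$, where
\[
  B_0:=g_0+r|x|g_3,\qquad B_1:=a_1(g_1+rg_2),\qquad B_2:=a_2(g_1-rg_2)
\]
are real and depend on the signs only through $r$. We claim that
\begin{align*}
  \|Y\|_d^2=\bigl\|(B_0+sB_1)^2+B_2^2\bigr\|_{d/2}
  &\le\|B_0+sB_1\|_d^2+\|B_2\|_d^2\\
  &\le\bigl\|B_0^2+(d-1)B_1^2\bigr\|_{d/2}+\|B_2\|_d^2\\
  &\le\|B_0\|_d^2+(d-1)\|B_1\|_d^2+\|B_2\|_d^2.
\end{align*}
Indeed, the first and third inequalities are the triangle inequality in $L^{d/2}$, and the second is Lemma~\ref{lem:twopoint} applied to $s$ for each fixed $r$.

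Applying Lemma~\ref{lem:twopoint} once more, now to $r$, gives
\[
  \|B_0\|_d^2\le g_0^2+(d-1)|x|^2g_3^2.
\]
For the other two terms, we use that the $\ell^d$ norm on $\R^2$ is at most the $\ell^2$ norm:
\[
  \|g_1\pm rg_2\|_d^2=2^{-2/d}\bigl(|g_1+g_2|^d+|g_1-g_2|^d\bigr)^{2/d}\le2^{1-2/d}(g_1^2+g_2^2).
\]
Since $2a_1^2=|x|+\re x$ and $2a_2^2=|x|-\re x$, it follows that
\[
  (d-1)\|B_1\|_d^2+\|B_2\|_d^2\le2^{-2/d}\bigl(d|x|+(d-2)\re x\bigr)(g_1^2+g_2^2).
\]
The coefficients of $g_3^2$ and $g_1^2+g_2^2$ are the two entries of the maximum defining $q(x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}
Write $q=q(x)\in[0,1)$ and $Q:=g_1^2+g_2^2+g_3^2$. The variables $g_0$ and $Q$ are independent, with moments $\E_g[g_0^{2k}]=(2k-1)!!$ and $\E_g[Q^k]=(2k+1)!!$, where $(-1)!!=1$. Since $dn=2m$, Lemmas~\ref{lem:gaussian} and~\ref{lem:pointwise} give
\[
  \E|P_G(x)|^2\le\frac{\E_g[(g_0^2+qQ)^m]}{(2m-1)!!}
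  =\sum_{k=0}^m\binom mk\frac{(2m-2k-1)!!}{(2m-1)!!}\,(2k+1)!!\,q^k.
\]
The ratio $j/(2j-1)$ decreases in $j$, so
\[
  \binom mk\frac{(2m-2k-1)!!}{(2m-1)!!}=\frac1{k!}\prod_{j=m-k+1}^m\frac{j}{2j-1}
  \le\frac1{k!}\prod_{j=1}^k\frac{j}{2j-1}=\frac1{(2k-1)!!}.
\]
We conclude that
\[
  \E|P_G(x)|^2\le\sum_{k\ge0}(2k+1)q^k=\frac{1+q}{(1-q)^2}\le\frac2{(1-q)^2}.
\]
This proves Theorem~\ref{thm:moment}, and with it Theorems~\ref{thm:region}, \ref{thm:zeros} and~\ref{thm:alg}. \qed

\appendix
\section{Technical Lemmata}\label{app:technical}
Both arguments below are standard, and are included for completeness.

\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
The case $u=0$ is immediate, so by scaling we may take $u=1$. The function $\psi(v):=\E|1+sv|^d$ is positive, even and twice continuously differentiable. By Jensen's inequality,
\[
  \psi''(v)=d(d-1)\,\E|1+sv|^{d-2}\le d(d-1)\,\psi(v)^{1-2/d}.
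\]
Since $2/d<1$, we get $(\psi^{2/d})''\le\frac2d\,\psi^{2/d-1}\psi''\le2(d-1)$. At $v=0$ the function $\psi^{2/d}$ has value $1$ and derivative $0$. Hence $\psi(v)^{2/d}\le1+(d-1)v^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coeff}]
Give each edge $e$ its own variable $x_e$. For $S\subseteq E$, let $P_S:=\sum_{S'\subseteq S\text{ even}}\prod_{e\in S'}x_e$. Let $w_S$ be the sum of those terms of the formal power series $\log P_E$ whose variables are exactly the ones indexed by $S$. Setting the variables outside $S$ to zero gives $\log P_S=\sum_{S'\subseteq S}w_{S'}$. By inclusion--exclusion,
\begin{equation}\label{eq:mobius}
  w_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\log P_{S'}.
\end{equation}
Every term of $w_S$ has degree at least $|S|$. If $S$ is a vertex-disjoint union of nonempty sets $S_1$ and $S_2$, then $\log P_S=\log P_{S_1}+\log P_{S_2}$, and so $w_S=0$. Thus, up to order $T$, the series $\log P_E$ is the sum of $w_S$ over connected sets $S$ with at most $T$ edges.

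Each such $S$ is the edge set of a walk of length at most $2T$, so these sets can be listed without repetition in time $n^{O(1)}d^{O(T)}$. Now set every $x_e$ equal to $x$, which turns $P_E$ into $P_G(x)$. For each listed $S$, formula \eqref{eq:mobius} gives $w_S$ up to order $T$ by brute force in time $2^{O(T)}$.
\end{proof}

\end{document}
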